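# Monadic Linear Logic Specifications over Finite Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what happens to the verification of linear logic specifications when the supply of names is finite. Bozzano, Delzanno and Martelli create fresh names with the universal quantifier of the language LO∀. They show that provability is decidable for *monadic* programs, which have no function symbols and only predicates of arity at most one. Over a finite domain the quantifier becomes an additive conjunction, and an unprovable goal may be provable over every finite domain. The specified system is then safe with fresh names, but unsafe with any finite pool of names, however they are allocated.

We prove that, for monadic programs, provability over all finite domains is decidable and complete for the hyper-Ackermannian class **F**_{ω^ω}. The smallest refuting domain has hyper-Ackermannian size in the worst case. The facts provable from a monadic program over all finite domains have a finite basis, but no algorithm computes it. One binary predicate makes the decision problem undecidable. As a by-product, termination and boundedness of ν-Petri nets are **F**_{ω^ω}-complete.

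## 1 Introduction

Specifications of concurrent systems often assume that a new identifier is available at any time. An implementation has only finitely many, and sooner or later it must hand out an old one again. A safety proof based on freshness does not say whether this can be done harmlessly. We study this question in linear logic, where it becomes the question of validity over finite domains.

**Linear Logic and Fresh Names.** Bozzano, Delzanno and Martelli (2004) specify concurrent systems in LO∀, the language LO of Andreoli and Pareschi (1991) extended with universally quantified goals. A state is a multiset of atoms joined by ⅋, and a clause H ∘– G rewrites H into G. The connective & splits a computation into branches that must all succeed, and ∀ creates a name. Clauses H ∘– ⊤ describe the bad states, so a system is safe when its initial goal is unprovable. For monadic programs, a bottom-up evaluation computes a finite basis of all provable facts.

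**Finite Domains.** Since the language has both ∀ and &, it can be interpreted over a finite set D without leaving LO. We instantiate the clauses over D, and read ∀x.G as the &-conjunction of the goals G[c/x] with c ∈ D. Unprovability over D means that an allocator, which observes the state and chooses the values of quantified variables in D, can keep the system safe.

In classical monadic logic, a sentence that is valid over all finite domains is valid. This fails in LO∀. Consider the program

  init ∘– init ⅋ ∀x.id(x),   id(x) ⅋ id(x) ∘– ⊤.

The goal init is unprovable, because fresh names never collide. By the pigeonhole principle it is provable over every finite domain. We call a goal *finitely provable* if it is provable over every finite domain, and we ask:

> Is finite provability decidable for monadic programs? If some finite domain refutes a goal, how large must it be?

Each domain gives a decidable propositional problem, but there are infinitely many domains. Counting the names in use does not settle the question either, because an allocator may safely reuse a name that still occurs in the state.

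**Our Contribution.** We obtain the following results.

1. For monadic programs, with unrestricted use of & and ∀, a goal that is refuted over some finite domain is refuted over one of at most hyper-Ackermannian size (Theorem 5.6). Hence finite provability is decidable, and the least sufficient pool can be computed.
2. The bound has the right order of growth (Theorem 6.5), and finite provability for monadic programs is **F**_{ω^ω}-complete (Theorem 6.7). Hardness holds for programs made of rewrite rules and ⊤-clauses, whose ordinary provability lies in the much smaller class **F**_{ω·2}.
3. The finitely provable facts of a monadic program have a finite basis, but it is not computable. Whether they coincide with the provable facts is undecidable (Theorem 6.9). Thus there is no terminating bottom-up evaluation for finite provability.
4. Termination and boundedness of ν-Petri nets are **F**_{ω^ω}-complete (Corollary 8.1). For function-free programs with one binary predicate, finite provability is Π⁰₁-complete (Proposition 8.2).

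The main idea is in the first result. We let the allocator play so that the number of additional atoms it could tolerate never decreases. Under this strategy, a state that contains a renamed copy of an earlier state, in a suitable sense, is itself a renaming of that state. A well quasi-ordering then bounds the strategy independently of the domain.

### 1.1 Outline of the Paper

Appendix A collects notation and the quoted results on fast-growing complexity, and Appendix B proves two routine lemmas. Section 2 discusses related works. Section 3 defines finite provability. Section 4 describes unprovability by invariants, and Section 5 bounds the size of these invariants. Section 6 proves the lower bounds and the results on bases. Section 7 examines the test-and-lock protocol. Section 8 treats ν-Petri nets and binary predicates, and Section 9 concludes.

## 2 Related Works

Propositional LO is decidable by bottom-up evaluation (Bozzano et al. 2002). It is a fragment of propositional affine logic, which has the finite model property (Lafont 1997). That property concerns the set of truth values, whereas our question concerns the set of individuals. To our knowledge, it has not been considered for LO∀.

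Monadic rewrite rules with fresh names are essentially the ν-Petri nets of Rosa-Velardo and de Frutos-Escrig (2011), who prove coverability, termination and boundedness decidable and Ackermann-hard. Lazić and Schmitz (2016) prove that coverability is **F**_{ω·2}-complete. For termination and boundedness we know of no earlier exact classification. The recent account of Di Cosmo et al. (2026) records only that they are not primitive recursive.

The closest decidability results concern the number of names present at one time. These are width-boundedness of ν-Petri nets (Rosa-Velardo et al. 2011) and name boundedness in the π-calculus (Hüchting et al. 2013). Kanovich et al. (2014) likewise recycle nonces in rewriting systems whose states have fixed size. In these works a name is reused only after it has disappeared. In our problem any name may be reused, and the choice is a move in a game.

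We borrow several tools. Vectors with ω entries go back to Karp and Miller (1969). The bound on bad sequences of multisets is due to Rosa-Velardo (2017); see also Balasubramanian and Schmidt (2026). Rosa-Velardo also encodes ordinals as multisets of vectors, and computes fast-growing functions and their inverses in nets with whole-place operations. Our lower bound uses a similar encoding, but needs neither those operations nor the inverses. Resetting a counter by a fresh name comes from Rosa-Velardo and de Frutos-Escrig (2011). The observation that an infinite lossy computation in bounded space is eventually exact comes from the theory of lossy counter machines (Mayr 2003).

## 3 The Language LO∀ over Finite Domains

All signatures in this paper are finite and have no function symbols.

**Definition 3.1 (LO∀ Programs).** *Goals* are given by

  G ::= A | ⊤ | ⊥ | G ⅋ G | G & G | ∀x.G,

where A is an atom. A *clause* H ∘– G has a goal G as its body and a possibly empty ⅋-disjunction H of atoms as its head. Its free variables are universally quantified. A *program* is a finite set of clauses. Programs and goals are *monadic* if all their predicates have arity at most one. A *context* is a finite multiset of goals, and a *fact* is a finite multiset of atoms. We write Ĥ for the fact formed by the atoms of H.

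Sequents have the form P ⊢_Σ Δ, where Δ is a closed context over the signature Σ. The rules are the following, where 𝒜 is a fact.

| Rule | Conclusion | Premises |
|---|---|---|
| ⊤ᵣ | ⊤, Δ | none |
| ⊥ᵣ | ⊥, Δ | Δ |
| ⅋ᵣ | G₁ ⅋ G₂, Δ | G₁, G₂, Δ |
| &ᵣ | G₁ & G₂, Δ | G₁, Δ and G₂, Δ |
| ∀ᵣ | ∀x.G, Δ | G[c/x], Δ over Σ extended by a new constant c |
| bc | Ĥ, 𝒜 | G, 𝒜, where H ∘– G is a ground instance over Σ of a clause of P |

Let K be the set of constants of the program and goal under discussion. If there are none, let K = {a}. We write P ⊢ G for provability in the signature whose constants are K. A fact is identified with the ⅋-disjunction of its atoms, and a goal with free variables stands for its universal closure.

**Definition 3.2 (Provability over a Domain).** A *domain* is a finite set D ⊇ K of constants. The elements of D∖K are its *names*. The relation P ⊢_D Δ is defined by the rules above with two changes. Rule bc uses ground instances over D. Rule ∀ᵣ derives ∀x.G, Δ from the premises G[c/x], Δ for all c ∈ D.

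This is provability in a propositional LO program, so it is decidable for each D (Bozzano et al. 2002).

**Lemma 3.3.**

(i) If P ⊢_D Δ, then P ⊢_D Δ, 𝒞 for every ground fact 𝒞 over D.

(ii) If ρ: D → D′ is a surjection fixing K, then P ⊢_D Δ implies P ⊢_{D′} Δρ.

(iii) If P ⊢ G, then P ⊢_D G for every domain D.

*Proof.* See Appendix B. □

By (ii), provability of G over D depends only on |D|, and it is inherited by smaller domains. One number therefore describes all domains.

**Definition 3.4 (Finite Provability).** The *pool size* pool(P,G) is the least |D| such that P ⊬_D G, or ∞ if there is no such domain. The goal G is *finitely provable*, written P ⊢_fin G, if pool(P,G) = ∞.

## 4 A Semantics for Unprovability

Fix a program P and a domain D. We view proof search as a game. One player chooses a clause instance, and the other resolves the connectives & and ∀ in its body.

**Definition 4.1 (Outcomes).** The finite set Out_D(G) of *outcomes* of a closed goal is defined as follows:

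- Out_D(A) = {{A}}, Out_D(⊥) = {ε}, and Out_D(⊤) = ∅;
- Out_D(G₁ & G₂) = Out_D(G₁) ∪ Out_D(G₂);
- Out_D(G₁ ⅋ G₂) = {ℬ₁ + ℬ₂ : ℬ₁ ∈ Out_D(G₁), ℬ₂ ∈ Out_D(G₂)};
- Out_D(∀x.G) is the union of the sets Out_D(G[c/x]) for c ∈ D.

The outcomes of a context are those of the ⅋-disjunction of its members.

**Definition 4.2 (ω-Facts and Moves).** An *ω-fact* M maps the ground atoms over D to ℕ ∪ {ω}. We write Ω(M) for the set of atoms mapped to ω, and ‖M‖ for the sum of the finite entries. Ground facts are the ω-facts with Ω(M) = ∅.

A *move* at M is a ground instance H ∘– G over D of a clause of P such that Ĥ ≤ M. A *reply* to it is an outcome ℬ of G. The *result* of this reply is M − Ĥ + ℬ.

Let W be the least set of ground facts that contains 𝒜 whenever some move at 𝒜 has all its results in W.

**Lemma 4.3.**

(i) P ⊢_D Δ if and only if Out_D(Δ) ⊆ W. In particular, W is the set of ground facts provable over D.

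(ii) For any map ρ: D → D′ between domains, ℬ ∈ Out_D(G) implies ℬρ ∈ Out_{D′}(Gρ).

*Proof.* See Appendix B. □

**Definition 4.4 (Safety and Invariants).** An ω-fact M is *safe* if no ground fact 𝒜 ≤ M is provable over D. A set X of ω-facts is an *invariant* if every move at a member of X has a result that lies below a member of X. An invariant *refutes* G if some outcome of G lies below one of its members.

By Lemma 3.3(i), a ground fact is safe exactly when it is unprovable over D.

**Proposition 4.5 (Soundness and Completeness).**

(i) Every member of an invariant is safe.

(ii) Every move at a safe ω-fact has a safe result.

(iii) P ⊬_D G if and only if some invariant over D refutes G.

*Proof.* (i) Let X be an invariant, and let Y be the set of ground facts lying below no member of X. Suppose that a move at 𝒜 has all its results in Y. If 𝒜 ≤ M ∈ X, this is also a move at M, and the reply provided by X gives a result at 𝒜 outside Y. Hence 𝒜 ∈ Y. By minimality, W ⊆ Y.

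(ii) Let H ∘– G be a move at M with no safe result. For each reply ℬ, choose a provable fact 𝒞_ℬ ≤ M − Ĥ + ℬ. Obtain 𝒜 from M by replacing ω with an integer so large that Ĥ ≤ 𝒜 and 𝒞_ℬ ≤ 𝒜 − Ĥ + ℬ for each of the finitely many replies. All results of the move at 𝒜 are provable, by Lemma 3.3(i). So 𝒜 is provable, and M is not safe.

(iii) By Lemma 4.3(i), P ⊬_D G if and only if G has a safe outcome. By (i) and (ii), the safe ω-facts form the greatest invariant. □

**Remark 4.6.** A finite invariant is a finite-state allocator. It stores a member of X above the current state, and answers each move with the reply provided by X.

## 5 An Effective Bound on the Domain

In this section P and the closed goal G are monadic. Let s ≥ 2 bound their total number of symbols. We may assume that they contain at least one predicate.

**Definition 5.1 (Columns and Colours).** Let M be an ω-fact over D. Its *rigid part* rig(M) is the vector of its entries at the nullary atoms and at the atoms p(c) with c ∈ K. The *column* M(e) of a name e is the vector of its entries at the atoms p(e). The *colour* col_M(e) is the set of predicates p with p(e) ∈ Ω(M). The name e is *active* if its column has a finite nonzero entry.

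The column of an inactive name is determined by its colour, and at most ‖M‖ names are active.

A *renaming* is a permutation σ of D that fixes K pointwise. It acts on ω-facts by (Mσ)(σ(e)) = M(e). Two ω-facts are renamings of each other exactly when they have the same rigid part and the same multiset of columns. Renamings preserve safety by Lemma 3.3(ii).

### 5.1 Saturation and Slack

**Definition 5.2 (Saturation, Slack and Rank).** A safe ω-fact M is *saturated* if M + ω·A is unsafe for every atom A ∉ Ω(M). In that case we put

  slack(M) = max { |𝒞| : 𝒞 is a ground fact with no atom in Ω(M), and M + 𝒞 is safe },

  rank(M) = ( |Ω(M)|, slack(M) ).

Ranks are ordered lexicographically.

The maximum exists, because for each A ∉ Ω(M) some M + k·A with k finite is already unsafe. Every safe ω-fact has a *saturation*, obtained by changing finite entries to ω one at a time, for as long as some such change preserves safety. Renamings preserve saturation and rank. We will use the following consequence of the definition:

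  (∗) If M is saturated, M′ is safe and M ≤ M′, then Ω(M) = Ω(M′).

**Lemma 5.3 (Preservation of Rank).** For every move at a saturated M, there are a reply and a saturated M′ above its result such that

  Ω(M) ⊆ Ω(M′),  rank(M) ≤ rank(M′),  ‖M′‖ ≤ ‖M‖ + s.

*Proof.* Let H ∘– G′ be the move, and let 𝒞 attain slack(M). The same clause instance is a move at the safe ω-fact M + 𝒞. By Proposition 4.5(ii), there is a reply ℬ such that N + 𝒞 is safe, where N = M − Ĥ + ℬ. We have Ω(N) = Ω(M) and ‖N‖ ≤ ‖M‖ + s.

Let M′ be a saturation of N, so that ‖M′‖ ≤ ‖N‖. If M′ ≠ N, the first component of the rank increases. If M′ = N, that component is unchanged and slack(M′) ≥ |𝒞| = slack(M). □

We next compare ω-facts while ignoring their inactive names, whose number depends on the domain.

**Definition 5.4 (Comparison of Active Parts).** For vectors over ℕ ∪ {ω}, write v ⊴ w if v ≤ w and the two vectors have ω at the same positions. Write M ⊴ M′ if rig(M) ⊴ rig(M′) and there is an injection h from the active names of M to those of M′ with M(e) ⊴ M′(h(e)) for every active e.

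**Lemma 5.5 (Repetition).** Let M and M′ be saturated, with Ω(M) ⊆ Ω(M′) and rank(M) ≤ rank(M′). If M ⊴ M′, then M′ is a renaming of M.

*Proof.* We first extend h to a renaming σ such that Mσ ≤ M′. As a partial injection of a finite set, h partitions the names into cycles and maximal paths

  e₀ ↦ e₁ ↦ … ↦ e_m  (m ≥ 0).

Here e₀ is outside the range of h, and e_m is inactive in M. Close each path by setting σ(e_m) = e₀. For i < m, the inclusion Ω(M) ⊆ Ω(M′) and the choice of h give

  col_M(e_{i+1}) ⊆ col_{M′}(e_{i+1}) = col_M(e_i).

Consequently col_M(e_m) ⊆ col_M(e₀) ⊆ col_{M′}(e₀). All finite entries of M(e_m) are zero, so M(e_m) ≤ M′(e₀). The required inequalities for the active names and the rigid part hold by hypothesis. Thus Mσ ≤ M′.

By (∗), Ω(Mσ) = Ω(M′). Hence M′ = Mσ + 𝒞 for a ground fact 𝒞 with no atom in Ω(M′), and

  slack(M) = slack(Mσ) ≥ |𝒞| + slack(M′).

The two ranks have the same first component, so slack(M) ≤ slack(M′). Therefore 𝒞 = ε. □

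### 5.2 Shrinking the Domain

We write F for the hyper-Ackermannian function F_{ω^ω} of Appendix A.

**Theorem 5.6 (Cutoff).** There is a multiply recursive function π with the following property. Let P and G be monadic, of total size at most s, and suppose that P ⊬_D G. Then there are a domain D′ ⊆ D and an invariant X over D′ refuting G, such that |D′| and all finite entries of members of X are at most F(π(s)).

*Proof.* We build a tree describing a strategy over D, bound its size, and discard the names that it does not use.

*The tree.* Let ℬ₀ be a safe outcome of G. Label the root with a saturation of ℬ₀. A node is *closed* if its label is a renaming of the label of a proper ancestor, and *open* otherwise. Closed nodes have no children.

At an open node with label M, call two moves *equivalent* if a renaming that fixes M maps one to the other. Choose one move from each class. For each chosen move, take a reply and an ω-fact M′ from Lemma 5.3, and create a child labelled M′. A label M at depth i satisfies ‖M‖ ≤ s(i+1).

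*The depth.* Let M₀, M₁, … be the labels of the open nodes on a branch. For i < j we have Ω(M_i) ⊆ Ω(M_j) and rank(M_i) ≤ rank(M_j). Since M_j labels an open node, Lemma 5.5 shows that M_i ⊴ M_j fails.

Encode a finite entry n by the pair (n+1, 0), and ω by (0, 1). This turns ⊴ on vectors into the componentwise order. Encode M by the multiset consisting of the code of rig(M) and the codes of its active columns. Use disjoint coordinates for the rigid part and for the columns, padding with zeros, so that codes of the two kinds are incomparable. Then k = 4s² coordinates suffice.

If the code of M embeds in that of M′, then M ⊴ M′. So the codes of M₀, M₁, … form a bad sequence. The code of M_i has at most k(i+1) elements, with entries at most k(i+1). By Theorem A.1, a branch has at most ℓ = L(k) open nodes. The tree thus has depth at most ℓ, and all finite entries of its labels are at most s(ℓ+1).

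*The branching.* A move is determined by one of at most s clauses and the values of at most s variables. Inactive names of the same colour can be permuted without changing M. Select s inactive names of each colour, or all of them if there are fewer. Every move is equivalent to one that uses only constants of K, active names and selected names. Hence each node has at most

  f = s · ( s + s(ℓ+1) + s·2^s )^s

children, and the tree has at most (f+1)^ℓ nodes.

*The small domain.* Let D′ consist of K and the names occurring in ℬ₀, in the chosen moves, or in the chosen replies. Then |D′| ≤ s + 2s(f+1)^ℓ. A finite nonzero entry can only originate in ℬ₀ or in a reply, so names outside D′ are inactive in every label.

Write M↾ for the restriction of M to the atoms over D′. Let X be the set of all renamings, within D′, of the ω-facts M↾ where M labels an open node.

We claim that M′↾ ∈ X also when M′ labels a closed node. Such an M′ is a renaming of the label M of an open ancestor. The sets Ω(M) ⊆ Ω(M′) have the same size, so they are equal. Every name outside D′ therefore has the same column in M and in M′. Deleting these columns leaves equal multisets of columns, so M′↾ is a renaming of M↾.

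*X is an invariant over D′.* By Lemma 4.3(ii), it suffices to consider a move γ over D′ at M↾, where M labels an open node. It is also a move at M. Hence γ = γ₀σ for a chosen move γ₀ and a renaming σ of D that fixes M.

The renaming σ maps the names of γ₀ injectively to those of γ, and preserves their columns in M. All these names lie in D′. Working separately within each class of names with the same column, extend this partial injection to a renaming σ′ of D′. Then σ′ fixes M↾, and γ = γ₀σ′.

Let ℬ be the chosen reply to γ₀, and M′ the label of the corresponding child. Apply Lemma 4.3(ii), first to a retraction of D onto D′ and then to σ′. It shows that ℬσ′ is a reply to γ over D′. Its result lies below (M′↾)σ′, which belongs to X.

Finally, the same retraction shows that ℬ₀ is an outcome of G over D′. It lies below the restricted label of the root, so X refutes G. All our bounds are elementary in s and L(4s²). Theorem A.1 and Proposition A.2(i) give π. □

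**Corollary 5.7.** For monadic programs and goals, finite provability is in **F**_{ω^ω}. One can compute pool(P,G) and, when it is finite, a finite refuting invariant over a domain of that size.

*Proof.* Compute κ = F(π(s)). For each domain size up to κ, in increasing order, test all sets of ω-facts with finite entries at most κ for being invariants that refute G. By Proposition 4.5(iii), no test succeeds below pool(P,G). If the pool size is finite, Theorem 5.6 applied to a least refuting domain shows that a test succeeds at that size. The running time is elementary in κ and s, so Proposition A.2 gives the complexity bound. □

## 6 Lower Bounds

### 6.1 Infinite Runs and Finite Provability

This subsection does not assume that programs are monadic.

**Definition 6.1 (Rewrite Programs).** A *rewrite rule* is a clause H ∘– ∀z₁…z_k.B with k ≥ 0, where B is a ⅋-disjunction of atoms and every free variable of the body occurs in H. A *rewrite program* consists of rewrite rules and clauses with body ⊤.

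A *run* is a sequence of ground facts. Each step replaces an instance of the head of a rewrite rule by the corresponding instance of B. The variables z₁, …, z_k receive distinct constants outside K that have not yet occurred in the run.

Proofs from a rewrite program do not branch. A ground fact is therefore provable exactly when some run from it reaches a fact containing an instance of the head of a ⊤-clause. Note also that a run can be performed inside a larger fact, leaving the extra atoms untouched.

**Lemma 6.2.** Let P be a rewrite program and 𝒜 a ground fact. If P ⊬ 𝒜 and there is no infinite run from 𝒜, then 𝒜 is not finitely provable.

*Proof.* Up to the choice of fresh constants, each fact has finitely many successors. By König's lemma, there is an m such that every run from 𝒜 creates at most m constants. Take a domain D with m names. Let X be the set of facts reached from 𝒜 by runs that draw their fresh constants from D.

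Since P ⊬ 𝒜, no ⊤-clause gives a move at a member of X. Any other move can be answered by extending the run, because enough unused names remain. So X is an invariant refuting 𝒜. □

Let R be a set of rewrite rules, and id a new unary predicate. Form the program R^♯ as follows. Add a new quantified variable w and the atom id(w) to the body of every rule, and add the clause id(x) ⅋ id(x) ∘– ⊤. Apart from the id atoms, R and R^♯ have the same runs.

**Lemma 6.3 (Pigeonhole).** Let 𝒜 be a ground fact without id atoms.

(i) R^♯ ⊬ 𝒜.

(ii) If some run from 𝒜 has more than |D| steps, then R^♯ ⊢_D 𝒜.

(iii) R^♯ ⊢_fin 𝒜 if and only if there is an infinite run from 𝒜.

*Proof.* (i) The id atoms produced in a run are pairwise distinct.

(ii) Let 𝒜 = 𝒜₀, …, 𝒜_m be a run of R^♯ with m > |D|. Consider maps ρ that fix K and send the constants created in the first i steps into D. We show by downward induction on i that 𝒜_iρ is provable over D for every such ρ.

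For i = m, two of the m id atoms of 𝒜_mρ coincide. For i < m, the image under ρ of the next rule instance is a move at 𝒜_iρ. Its results have the form 𝒜_{i+1}ρ′ with ρ′ extending ρ, so they are provable by the inductive hypothesis.

(iii) One direction is (ii). The other follows from (i) and Lemma 6.2. □

### 6.2 Generating a Large Budget

We construct rules that always terminate but can produce F(n) copies of an atom t. Fix n and put d = n + 2. We use nullary predicates main, back, t, t′ and copy_j, and unary predicates live, src, fst, snd and p₀, …, p_d. Abbreviate

  S_j(x,y,z) = copy_j ⅋ src(x) ⅋ fst(y) ⅋ snd(z).

The set R_n contains the following rules, for 1 ≤ j ≤ d and 0 ≤ i ≤ d.

1. main ⅋ live(x) ⅋ p₀(x) ∘– main ⅋ live(x) ⅋ t
2. main ⅋ live(x) ⅋ p₀(x) ⅋ p_j(x) ∘– ∀y z. ( S_j(x,y,z) ⅋ p_j(y) ⅋ p₀(z) )
3. S_j(x,y,z) ⅋ p_i(x) ∘– S_j(x,y,z) ⅋ p_i(y) ⅋ p_i(z)
4. S_j(x,y,z) ⅋ t ∘– S_j(x,y,z) ⅋ t′ ⅋ p_{j−1}(z)
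5. S_j(x,y,z) ∘– back ⅋ live(y) ⅋ live(z)
6. back ⅋ t′ ∘– back ⅋ t
7. back ∘– main

For an ordinal β = ω^{d−1}·u_d + … + ω·u₂ + u₁, a number m and a constant e, put

  𝒯_e(β,m) = live(e) + m·p₀(e) + u₁·p₁(e) + … + u_d·p_d(e).

This fact represents the task of applying F_β a total of m times. The initial fact is

  ℐ_n = main + 𝒯_a(ω^{n+1}, 1) + (n+1)·t.

**Lemma 6.4.**

(i) Every run of R_n from ℐ_n is finite.

(ii) Some run from ℐ_n has more than F(n) steps and ends in a fact containing main + (F(n)+1)·t.

*Proof.* (i) A run consists of applications of rule 1 and of *rounds*. A round applies rule 2, then rules 3 and 4 repeatedly, then rule 5, then rule 6 repeatedly, and finally rule 7. Within a round the values of x, y and z are distinct. Rules 3, 4 and 6 consume atoms p_i(x), t and t′ respectively, so each round is finite.

Between rounds, associate with every constant e for which live(e) is present the vector of multiplicities of p_d(e), …, p₀(e). Order these vectors lexicographically, with index d most significant. Rule 1 decreases one vector. A round replaces the vector of x by those of y and z.

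- The vector of y is componentwise at most that of x, and smaller at index 0.
- The vector of z is at most that of x at all indices above j, and smaller at index j.

Both are lexicographically smaller than the vector of x. The multiset extension of a well-founded order is well-founded (Dershowitz and Manna 1979), so the run is finite.

(ii) We prove the following claim for all k, by lexicographic induction on (β,m):

> From main + 𝒯_e(β,m) + (k+1)·t, some run reaches a fact containing main + (F_β^m(k)+1)·t.

The case m = 0 is trivial. If β = 0, apply rule 1 exactly m times. Otherwise, let j ≥ 1 be least with u_j > 0. Perform a round for j in which rules 3, 4 and 6 are applied as often as possible. This restores main + (k+1)·t and produces 𝒯_y(β, m−1).

The constant z is now live and carries at least one p₀. It also carries the coefficients of β with one p_j removed, and k+1 additional copies of p_{j−1}. There are two cases.

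- If j = 1, then β = β′+1 and the fact contains 𝒯_z(β′, k+1). Here F_{β′}^{k+1}(k) = F_β(k).
- If j > 1, then β is a limit and the fact contains 𝒯_z(β[k], 1). Here F_{β[k]}(k) = F_β(k).

In both cases the inductive hypothesis for z yields main + (F_β(k)+1)·t, leaving the atoms of y untouched. The inductive hypothesis for y completes the claim.

Now use F(n) = F_{ω^{n+1}}(n). Only rule 1 increases the total number of atoms t and t′, so the resulting run applies it at least F(n) − n times. Its first round also applies rule 4 exactly n+1 times. □

**Theorem 6.5 (Size of the Pool).** The monadic rewrite program R_n^♯ and the goal ℐ_n have O(n²) symbols, and

  F(n) < pool(R_n^♯, ℐ_n) < ∞.

*Proof.* Combine Lemmas 6.3 and 6.4. □

### 6.3 Spending the Budget

Let Z be a two-counter machine, with the conventions of Appendix A. We use its states as nullary predicates, together with unary predicates r₁, r₂, v₁, v₂. The *value* of counter c is the multiplicity of v_c(e), where r_c(e) is present. It is 0 if there is no r_c atom.

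The set R_Z contains rule 8 for each instruction "q: increment c and go to q′". It contains rules 9 and 10 for each instruction "q: if c = 0 go to q′, else decrement c and go to q″". It also contains rules 11 and 12.

8. q ⅋ r_c(x) ⅋ t ∘– q′ ⅋ r_c(x) ⅋ v_c(x)
9. q ⅋ r_c(x) ⅋ v_c(x) ∘– q″ ⅋ r_c(x) ⅋ t′
10. q ⅋ r_c(x) ⅋ t ∘– ∀z. ( q′ ⅋ r_c(z) ⅋ t′ )
11. halt ⅋ t′ ∘– halt ⅋ t
12. halt ⅋ r₁(x) ⅋ r₂(y) ∘– ∀z₁ z₂. ( q₀ ⅋ r₁(z₁) ⅋ r₂(z₂) )

A fact is *proper* if it contains at most one state atom, at most one r₁ atom and at most one r₂ atom. The rules preserve this property.

**Lemma 6.6.**

(i) If R_Z has an infinite run from a proper ground fact, then Z halts.

(ii) If Z halts within b steps, then R_Z has an infinite run from halt + r₁(e₁) + r₂(e₂) + b·t, for any constants e₁ and e₂.

*Proof.* (i) Give t weight 2, the atoms v_c(e) weight 1, and all other atoms weight 0. Rules 8–10 decrease the total weight. In state halt only rules 11 and 12 apply, and rule 11 consumes t′. An infinite run therefore uses rule 12 infinitely often.

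Define the *budget* as the number of atoms t and t′ plus the two counter values. No rule increases it, and rule 10 decreases it by the value of the tested counter. The budget is eventually constant. From then on, rule 10 is applied only to counters of value 0. Between two consecutive later uses of rule 12, the run thus performs an exact computation of Z from q₀ with zero counters to halt.

(ii) Apply rule 12 and simulate Z exactly. Each step consumes at most one t. Since Z halts with zero counters, each consumed t has by then become a t′. Rule 11 restores b·t, and the process can be repeated. □

**Theorem 6.7 (Complexity).** Finite provability for monadic programs and goals is **F**_{ω^ω}-complete. It is already hard for monadic rewrite programs and ground facts.

*Proof.* The upper bound is Corollary 5.7. For hardness, take a problem in **F**_{ω^ω}. Two-counter machines simulate Turing machines with elementary overhead. By Proposition A.2(i), there is therefore a multiply recursive map from instances to pairs (Z,n) such that Z halts within F(n) steps on positive instances, and never halts on negative ones.

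Let R consist of R_n, R_Z and the rule

13. main ∘– ∀z₁ z₂. ( halt ⅋ r₁(z₁) ⅋ r₂(z₂) ).

A run from ℐ_n uses only R_n until it applies rule 13. Afterwards it uses only R_Z, on proper facts. If Z does not halt, all runs are finite, by Lemmas 6.4(i) and 6.6(i). If Z halts within F(n) steps, there is an infinite run, by Lemmas 6.4(ii) and 6.6(ii). By Lemma 6.3(iii), the instance is positive if and only if R^♯ ⊢_fin ℐ_n. □

**Remark 6.8.** For monadic rewrite programs, ordinary provability is a coverability problem for ν-Petri nets. One marks each constant with a place of its own, and makes one transition for each way of identifying the free variables of a clause with each other or with constants. That problem is in **F**_{ω·2} (Lazić and Schmitz 2016). Since the hierarchy is strict (Schmitz 2016), finite provability is strictly harder than provability for this class.

### 6.4 The Limits of Bottom-up Evaluation

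Let O(P) be the set of provable facts, possibly with variables, over the signature of a monadic program P. Let O_fin(P) be the set of finitely provable ones. A *basis* of such a set is a set I of facts for which it equals

  { ℬθ + 𝒞 : ℬ ∈ I, θ a substitution, 𝒞 a fact }.

Bozzano et al. (2004) prove that the underlying subsumption relation is a well quasi-ordering on monadic facts, and they compute a finite basis of O(P).

**Theorem 6.9 (Bases).**

(i) For every monadic P, the set O_fin(P) has a finite basis.

(ii) No algorithm computes such a basis from P.

(iii) Deciding whether O_fin(P) = O(P) for a monadic P is Π⁰₁-complete.

Items (ii) and (iii) hold already for monadic rewrite programs.

*Proof.* (i) A fact is provable over D exactly when all its ground instances over D are. Hence O_fin(P) is closed under instantiation, and by Lemma 3.3(i) it is closed under adding atoms. The well quasi-ordering gives a finite basis.

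For the other items, let Q_Z extend R_Z^♯ with the clauses

  q ⅋ q′ ∘– ⊤ (for all states q, q′, possibly equal),   r_c(x) ⅋ r_c(y) ∘– ⊤ (c = 1, 2).

These make every improper fact provable. Put ℋ_b = halt + r₁(a) + r₂(a) + b·t. Runs from ℋ_b stay proper and never repeat an id atom, so ℋ_b ∉ O(Q_Z).

If Z halts, then ℋ_b ∈ O_fin(Q_Z) for large b, by Lemmas 6.6(ii) and 6.3.

Suppose that Z does not halt, and let 𝒜 ∉ O(Q_Z). Replace the variables of 𝒜 by distinct new constants. The resulting fact 𝒜′ is unprovable, and hence proper. By Lemmas 6.6(i) and 6.2, it is unprovable over some domain. As 𝒜′ is a ground instance of 𝒜 over that domain, 𝒜 ∉ O_fin(Q_Z). With Lemma 3.3(iii), this gives O_fin(Q_Z) = O(Q_Z).

The following conditions are therefore equivalent:

- Z halts;
- O_fin(Q_Z) ≠ O(Q_Z);
- ℋ_b ∈ O_fin(Q_Z) for some b.

Given a finite basis, the last condition is decidable, since it suffices to take for b the largest size of a basis element. This proves (ii), and the second condition gives the hardness in (iii). The problem in (iii) is in Π⁰₁ because membership in O(P) and in O_fin(P) is decidable, uniformly in P. □

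## 7 An Example

Consider the test-and-lock protocol of Bozzano et al. (2004) in monadic form. The atoms free(x) and busy(x) represent an unlocked and a locked monitor for the resource x.

  init ∘– init ⅋ think
  
  init ∘– ⊥
  
  think ∘– wait(x)
  
  wait(x) ∘– think
  
  wait(x) ⅋ free(x) ∘– use(x) ⅋ busy(x)
  
  use(x) ⅋ busy(x) ∘– think ⅋ free(x)
  
  use(x) ⅋ use(x) ∘– ⊤

We compare three ways of managing resources.

*Unlimited creation.* With the clause init ∘– init ⅋ ∀x.free(x), those authors verify that init is unprovable. It is nevertheless finitely provable. After |D|+1 creations, some resource has two free monitors, and two processes can acquire it.

*Creation and retirement.* Use instead the clauses

  slot ∘– ∀x.free(x),   free(x) ∘– slot,

and the goal init + k·slot, with k ≥ 1. With fresh names, the number of identifiers in a state is unbounded, because processes may keep waiting for retired resources. Yet the pool size is exactly k. If |D| < k, the previous argument applies. If |D| = k, an invariant is formed by the facts in which

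- there are k atoms with predicate slot, free or busy in total;
- each e ∈ D has at most one monitor;
- use(e) and busy(e) have the same multiplicity, for each e ∈ D.

Indeed, whenever slot is present, some element has no monitor, and the allocator chooses it. That element may still occur in wait atoms.

*Revocation.* Now add the clause busy(x) ∘– slot, which retires a resource whose user has not released it. With fresh names the protocol remains safe, since the multiplicities of free(e) and use(e) always sum to at most one. However, each cycle of creation, acquisition and revocation leaves a use atom behind. After |D|+1 cycles, two of them coincide. So this clause changes the pool size from k to ∞, although verification with fresh names detects no error.

## 8 Petri Nets with Names and Non-monadic Programs

A ν-Petri net is, in our notation, a set of constant-free rewrite rules over unary predicates in which distinct variables must take distinct values. It *terminates* from a given marking if it has no infinite run. It is *bounded* if finitely many markings are reachable up to renaming.

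**Corollary 8.1.** Termination and boundedness of ν-Petri nets are **F**_{ω^ω}-complete.

*Proof.* Take the rewrite rules of the program R^♯ in Theorem 6.7. In every run from ℐ_n, the distinct variables of a rule take distinct values. Representing nullary atoms by tokens that carry one separate name therefore gives a ν-Petri net with the same runs. If it terminates, it is bounded by König's lemma. Otherwise it accumulates id tokens and is unbounded. Both problems are thus hard for **F**_{ω^ω}, which is closed under complement.

For the upper bounds, ν-Petri nets are strictly well-structured for the embedding order on multisets of vectors (Rosa-Velardo and de Frutos-Escrig 2011). Both problems are therefore decided by the tree of runs, cut whenever an earlier marking embeds in the current one (Finkel and Schnoebelen 2001). Without their last nodes, its branches are bad sequences whose markings grow at most linearly. Theorem A.1 bounds its depth, and its size is elementary in the depth and the size of the net. □

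The restriction to monadic programs in Corollary 5.7 cannot be dropped.

**Proposition 8.2.** Finite provability for function-free programs is Π⁰₁-complete. It is hard already for rewrite programs with one binary predicate and otherwise monadic predicates.

*Proof.* The problem is in Π⁰₁ because each relation ⊢_D is decidable. For hardness, translate an increment, a decrement and a successful zero test of a machine Z into

  q ⅋ r_c(x) ∘– ∀z. ( q′ ⅋ r_c(z) ⅋ next(z,x) ),

  q ⅋ r_c(x) ⅋ next(x,y) ∘– q″ ⅋ r_c(y),

  q ⅋ r_c(a) ∘– q′ ⅋ r_c(a).

Call these rules R, and start from 𝒜 = q₀ + r₁(a) + r₂(a). The value of counter c is the length of the next-path from the argument of r_c to a, and the simulation is exact. By Lemma 6.3, R^♯ ⊢_fin 𝒜 if and only if Z does not halt. □

## 9 Conclusions

For monadic LO∀, one can decide whether fresh names may be replaced by a finite pool, and compute the least pool together with a finite-state allocator. The two readings of the universal quantifier compare as follows.

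| | Fresh names | All finite domains |
|---|---|---|
| Meaning of unprovability | safe with an unlimited supply | safe with some pool and allocator |
| Monadic programs | decidable | decidable, **F**_{ω^ω}-complete |
| Monadic rewrite programs | in **F**_{ω·2} | **F**_{ω^ω}-complete |
| Finite basis of consequences (monadic) | exists and is computable | exists but is not computable |

Our allocators observe every step of the system. The proof of Theorem 5.6 uses this assumption, and we leave open the case of allocators that observe only some of the steps.

## Appendix A. Some Notations

**Multisets.** We write + and − for multiset sum and difference, ε for the empty multiset, and |𝒞| for cardinality. An atom is identified with its singleton, and k·A denotes k copies of A. The order ≤ is pointwise. For k ∈ ℕ we have k < ω and ω ± k = ω.

A finite multiset U of vectors *embeds* in V if some injection maps each element of U to an element of V that is componentwise at least as large. A sequence is *bad* if no term embeds in a later one.

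**Fast-growing complexity.** We follow Schmitz (2016). Fundamental sequences are given by

  (γ + ω^{β+1})[k] = γ + ω^β·(k+1),   (γ + ω^λ)[k] = γ + ω^{λ[k]},

where λ is a limit. The fast-growing functions are

  F₀(k) = k+1,   F_{β+1}(k) = F_β^{k+1}(k),   F_λ(k) = F_{λ[k]}(k),

where a superscript denotes iteration. We put F = F_{ω^ω}. A function is *multiply recursive* if it is computable in time bounded by a fixed iterate of some F_β with β < ω^ω. The class **F**_{ω^ω} consists of the problems decidable in time F(π(n)) for some multiply recursive π. Hardness refers to multiply recursive many-one reductions. The class **F**_{ω·2} is defined in the same way from the ordinal ω·2.

We use the length function theorem for multisets in the following uniform form.

**Theorem A.1 (Rosa-Velardo 2017).** Let L(k) be the greatest length of a bad sequence U₀, U₁, … of finite multisets over ℕ^k in which U_i has at most k(i+1) elements, all with entries at most k(i+1). Then L(k) ≤ F(π(k)) for some multiply recursive π.

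**Proposition A.2 (Schmitz 2016, Lemma 4.6 and Theorem 5.1).**

(i) If g and g′ are multiply recursive, then g ∘ F ∘ g′ ≤ F ∘ π for some multiply recursive π.

(ii) F(n) is computable in time elementary in F(n).

**Counter machines.** A two-counter machine is deterministic and starts in a state q₀ with both counters zero. Each state has one instruction of a form listed in Section 6.3, except for the state halt ≠ q₀, which has none. We assume without loss of generality that the machine empties its counters before halting. The halting problem for these machines is Σ⁰₁-complete (Minsky 1967).

## Appendix B. Proofs of Some Lemmas

**Proof of Lemma 3.3.**

(i) Adding 𝒞 to every sequent of a proof gives a proof.

(ii) Use induction on the proof. Since ρ fixes K, it maps ground instances of clauses to ground instances of the same clauses, which handles bc. For the quantifier rule, let c′ ∈ D′ and choose c ∈ D with ρ(c) = c′. The inductive hypothesis for the premise with c gives the premise with c′. The other rules commute with ρ.

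(iii) We show by induction that P ⊢_Σ Δ implies P ⊢_D Δρ for every map ρ from the constants of Σ to D that fixes K. If the last rule is ∀ᵣ with new constant c, apply the inductive hypothesis to each extension of ρ to c. This gives all premises of the quantifier rule over D. The other cases are as in (ii). □

**Proof of Lemma 4.3.**

(i) For each rule other than bc, the outcomes of the conclusion are the union of the outcomes of the premises. For bc, the outcomes of the premise are the results of the corresponding move. Induction on proofs therefore shows that P ⊢_D Δ implies Out_D(Δ) ⊆ W.

Conversely, a context is provable if all its outcomes are provable. This follows from the first observation by induction on the number of logical symbols in the context. By bc, the provable facts then satisfy the closure condition that defines W, so they include W. Hence Out_D(Δ) ⊆ W implies P ⊢_D Δ.

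(ii) Use induction on the size of G. For a quantifier, ℬ ∈ Out_D(G[c/x]) gives ℬρ ∈ Out_{D′}((Gρ)[ρ(c)/x]), and this set is contained in Out_{D′}(∀x.Gρ). The other cases are immediate from Definition 4.1. □

## References

Andreoli, J.-M. and Pareschi, R. 1991. Linear objects: logical processes with built-in inheritance. *New Generation Computing* 9.

Balasubramanian, A. R. and Schmidt, F. 2026. The complexity of nested reset counter systems. *LICS 2026*. arXiv:2605.14850.

Bozzano, M., Delzanno, G. and Martelli, M. 2002. An effective fixpoint semantics for linear logic programs. *Theory and Practice of Logic Programming* 2.

Bozzano, M., Delzanno, G. and Martelli, M. 2004. Model checking linear logic specifications. *Theory and Practice of Logic Programming* 4. arXiv:cs/0309003.

Dershowitz, N. and Manna, Z. 1979. Proving termination with multiset orderings. *Communications of the ACM* 22.

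Di Cosmo, F., Mal, S. and Prince, T. 2026. The complexity of coverability-like problems in elementary object systems: data-nets to the rescue. arXiv:2608.29764.

Finkel, A. and Schnoebelen, Ph. 2001. Well-structured transition systems everywhere! *Theoretical Computer Science* 256.

Hüchting, R., Majumdar, R. and Meyer, R. 2013. A theory of name boundedness. *CONCUR 2013*.

Kanovich, M., Ban Kirigin, T., Nigam, V. and Scedrov, A. 2014. Bounded memory Dolev–Yao adversaries in collaborative systems. *Information and Computation* 238.

Karp, R. M. and Miller, R. E. 1969. Parallel program schemata. *Journal of Computer and System Sciences* 3.

Lafont, Y. 1997. The finite model property for various fragments of linear logic. *Journal of Symbolic Logic* 62.

Lazić, R. and Schmitz, S. 2016. The complexity of coverability in ν-Petri nets. *LICS 2016*.

Mayr, R. 2003. Undecidable problems in unreliable computations. *Theoretical Computer Science* 297.

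Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Rosa-Velardo, F. 2017. Ordinal recursive complexity of unordered data nets. *Information and Computation* 254.

Rosa-Velardo, F. and de Frutos-Escrig, D. 2011. Decidability and complexity of Petri nets with unordered data. *Theoretical Computer Science* 412.

Rosa-Velardo, F., Martos-Salgado, M. and de Frutos-Escrig, D. 2011. Accelerations for the coverability set of Petri nets with names. *Fundamenta Informaticae* 113.

Schmitz, S. 2016. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory* 8. arXiv:1312.5686.
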